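\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\F}{\mathbb{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Dec}{\mathrm{Dec}}
\allowdisplaybreaks

\title{Asymptotically Optimal Communication for Private \\ Federated Submodel Learning via Private Set Union}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace*{-1.5cm}

\begin{abstract}
We study the communication needed for one round of private federated submodel learning (FSL) in the setting of Wang and Ulukus. Two non-colluding databases store $K$ submodels of $L$ symbols of $\F_q$ each, and $C\geq2$ clients update some of them. A database may learn only the union $\Gamma$ of the updated index sets and the aggregate update. The known schemes for this setting cost $O(CK+C|\Gamma|L)$ symbols. We assume honest-but-curious parties that stay connected and point-to-point client-database links, and we require zero error and perfect privacy. For $|\Gamma|\geq1$, we prove that the optimal cost has order $C\log_q\binom{K}{|\Gamma|}+C|\Gamma|L$. If $q>C$, it equals
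\[
(1+o(1))\,C\Big(2\log_q\tbinom{K}{|\Gamma|}+3|\Gamma|L\Big)
\]
as $C\to\infty$, uniformly in the other parameters. If instead only $L$ grows, the optimal cost per updated symbol tends to exactly $3C+2$. Our scheme is not told $|\Gamma|$, needs no client-side common randomness, and uses polylogarithmically many communication rounds. Our converse covers nonlinear schemes with any finite number of rounds. The results extend to a fixed number of databases with bounded collusion. For two databases and a known bound on $|\Gamma|$, we also give a constant-round scheme.
\end{abstract}

\section{Introduction}
In federated learning, clients train a common model while their data stay on their own devices. Since an individual update can expose those data, the updates are usually combined by secure aggregation, which shows the server only their sum \cite{SecAgg,ZhaoSun}. When the model is very large, the data of one client concern only a small part of it. Federated submodel learning (FSL) \cite{Niu} therefore cuts the model into $K$ submodels and lets each client work on those it needs. The indices of these submodels then become sensitive as well.

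One line of work hides the indices completely, using noisy storage and serving one client at a time \cite{JiaJafar,Vithana}. Another, started in \cite{Niu}, lets the server learn the union $\Gamma$ of the clients' index sets through private set union (PSU), and then aggregates over $\Gamma$ only. Wang and Ulukus \cite{WU1} gave an information theoretic formulation of the second approach with two non-colluding databases. For $C$ clients and submodels of length $L$, their main theorem gives a cost of $O(CK+C|\Gamma|L)$ symbols. Their later scheme for more databases and coded storage has the same order \cite{WU2}. In both, every client pays for every submodel, including those that nobody updates. Reducing the cost, using more databases and allowing collusion are among the questions raised in \cite{WU1}.

Related problems suggest that the term $CK$ can be avoided. Brickell and Shmatikov \cite{BS} compute a two-party union by exploring its prefix tree with private OR operations, and prefix trees are also used for private heavy hitters \cite{Poplar}. Algebraic encodings give constant-round multi-party PSU for sets of publicly bounded size \cite{SCK}, and sparse recovery compresses securely aggregated histograms \cite{Chen}. In fact, combining \cite{BS} with general secure computation \cite{BGW} gives the order of our upper bound, though with a large constant factor.

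Exact constants are known for several summation problems. These include multi-server aggregation with pre-distributed keys and links between the servers \cite{Li}, and aggregation in which the users have private links to each other \cite{Yi,SunInt}. The capacity of one-shot anonymous communication with pre-distributed keys is also known \cite{SunAnon}. The FSL problem differs from these in that the clients have neither keys nor mutual links, the databases have no mutual links, and the set of coordinates to be summed is unknown.

In this paper, we determine the asymptotically optimal cost of private FSL, for honest-but-curious parties that stay connected, with zero error and perfect privacy. With two databases, $q>C$ and $C$ large, a client pays two bits for each bit in the description of $\Gamma$, and three symbols for each updated symbol. The factor two is already spent when a client secret shares one index for each element of $\Gamma$. This leaves no room for general secure computation on each client's data, or even for telling $\Gamma$ to the clients. We explore the prefix tree in growing blocks of bits, and test whether the clients agree on a block from sums alone. The test uses the convexity argument of Behrend \cite{Behrend}, whose construction was applied to non-private equality testing in \cite{AES}. The clients are told only where the tree branches. As in a Patricia tree \cite{Morrison}, this suffices for them to locate their own submodels.

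The converse has to handle interaction, since a database may discover $\Gamma$ gradually and feed what it knows back to the clients. We follow two entropy expressions through the protocol, one message at a time. They show that finding the union, reading and writing incur separate costs, and that the usual secret sharing approach to summation \cite{Prio}, with one relay client, is optimal for long submodels.

\section{Problem Formulation}\label{sec:model}
\subsection{System Model}
There are $N\geq2$ databases and $C\geq2$ clients. Each database stores $M=(M_1,\dots,M_K)$, where $K\geq2$ and $M_k\in\F_q^L$. The input of client $i$ is a set $\Gamma_i\subseteq[K]$ and a training rule that maps $M_{\Gamma_i}$ to increments for these submodels. Let $\Gamma=\bigcup_i\Gamma_i$ and $m=|\Gamma|$. We write $\Delta_i\in\F_q^{mL}$ for the increments of client $i$, extended by zeros on $\Gamma\setminus\Gamma_i$, and put $\Delta=\sum_i\Delta_i$.

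Database $j$ holds randomness $R_j$. The server-side randomness $(R_1,\dots,R_N)$ may have any joint distribution. For $N=2$, our schemes use only common and private randomness, as in \cite{WU1}; for $N>2$, they also use keys shared by pairs of databases. Each client has only independent private randomness. All randomness takes finitely many values and is independent of the inputs.

The only channels are private links between a client and a database. A scheme runs for a finite number of slots, each assigned to one link and one direction. The \emph{view} of a party consists of its input, its randomness, and the messages on its links so far. A message is a function of the sender's view. It lies in a prefix-free set of binary strings determined by the receiver's view, so that silence carries no free information. In an idle slot, this set contains only the empty string. All parties follow the scheme and, unless stated otherwise, stay connected.

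\subsection{Reliability, Privacy and Cost}
Fix $1\leq J<N$ and $\tau\geq J$. A coalition is \emph{admissible} if it has at most $\tau$ parties, of which at most $J$ are databases. A scheme is \emph{valid} if it meets two constraints.

\paragraph{Reliability:} On every input, with probability one, client $i$ recovers $M_{\Gamma_i}$ and every database recovers $(\Gamma,\Delta)$.

\paragraph{Privacy:} The distribution of the joint view of an admissible coalition depends on the inputs only through the inputs of its members, the pair $(\Gamma,M_\Gamma)$ and, if the coalition contains a database, $\Delta$.

\medskip
In particular, the sizes $|\Gamma_i|$ are hidden. We state privacy for the whole FSL round, and permit clients to learn $(\Gamma,M_\Gamma)$ because they receive it in \cite{WU1}.

The cost is the total number of bits on all links, including any key distribution. A string sent to several parties is counted once for each. Let $D(m)$ be the infimum, over valid schemes, of the largest expected cost on an input with $|\Gamma|=m$. We assume throughout that
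\begin{align}\label{assume}
N+C\geq2\tau+1,\qquad q\geq N,\qquad (N-J)\mid L.
\end{align}
The setting of \cite{WU1} is $N=2$ and $J=\tau=1$, where \eqref{assume} holds automatically. Logarithms are to base $2$ unless marked otherwise. We treat $N$ and $\tau$ as fixed, and implied constants depend on nothing else.

\section{Main Result}
For $1\leq m\leq K$, define
\begin{align}
B=\log\binom Km,\qquad h=mL\log q,\qquad \lambda=\log\frac{4K}{m},\qquad \rho=\frac{N}{N-J}.
\end{align}
Thus $B$ and $h$ are the numbers of bits that describe $\Gamma$ and $\Delta$. Since $\binom Km\geq(K/m)^m$,
\begin{align}\label{mlambda}
m\lambda\leq B+2m\leq B+2h.
\end{align}
The achievability part of the following theorem is proved in Section~\ref{sec:scheme}, and the converse in Section~\ref{sec:converse}.

\begin{theorem}\label{thm:main}
In the model of Section~\ref{sec:model}, there is a valid scheme, which is not told $m$, whose cost in every execution with $|\Gamma|=m\geq1$ is at most
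\begin{align}\label{upper}
\rho CB+\big((\rho+1)C+N\big)h+O\Big(Cm\Big(\lambda^{2/3}\log\lambda+\frac{\lambda\log C}{\sqrt C}\Big)\Big).
\end{align}
Its cost is $O(C)$ when $m=0$. Conversely, for $m\geq1$, even for schemes that are told $m$,
\begin{align}
D(m)&\geq\rho(C-1)(B+h)+Ch,\label{lower1}\\
D(m)&\geq\big((\rho+1)C+N\big)h.\label{lower2}
\end{align}
\end{theorem}

\begin{corollary}\label{cor:main}
Under the same assumptions, for $m\geq1$:
\begin{enumerate}
\item[(a)] $D(m)=\Theta(C(B+h))$.
\item[(b)] $D(m)=(1+o(1))\,C\big(\rho B+(\rho+1)h\big)$ whenever $C\to\infty$ and $\lambda+L\log q\to\infty$. If $q>C$, the second condition follows from the first.
\item[(c)] For fixed $C,K,m,q$, the ratio $D(m)/h$ tends to $(\rho+1)C+N$ as $L\to\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $x=\lambda+L\log q$. By \eqref{mlambda}, $mx\leq3(B+h)$. The last term of \eqref{upper}, divided by $C(B+h)$, is therefore $O(x^{-1/3}\log x+C^{-1/2}\log C)$. With \eqref{lower1}, this gives (a) and (b). The gap between \eqref{upper} and \eqref{lower2} is bounded independently of $L$, which gives (c).
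\end{proof}

\begin{remark}
The explicit count in \cite{WU1} is $(3C+6)K+(4C+6)mL$ symbols, with broadcast keys counted once. That scheme needs $q>C$, because a count between $1$ and $C$ must not vanish in $\F_q$. In this range, Corollary~\ref{cor:main} shows that the optimum is
\[
(1+o(1))\Big(2C\log_q\binom Km+3CmL\Big)
\]
symbols as $C\to\infty$. For fixed $m$, the dependence on $K$ drops from linear to logarithmic. For long submodels and every $C$, the coefficient $4C+6$ drops to the optimal value $3C+2$.
\end{remark}

\begin{remark}
The leading terms do not depend on $\tau$. Hence, under the conditions of Corollary~\ref{cor:main}(b) or (c), protection against a fixed number of clients that collude with the databases is free to first order.
\end{remark}

The scheme of Theorem~\ref{thm:main} uses $(\log CK)^{O(1)}$ communication rounds, whereas that of \cite{WU1} uses a constant number. The next theorem keeps a constant number when $m$ is bounded in advance.

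\begin{theorem}\label{thm:const}
Let $N=2$ and $J=\tau=1$, and suppose that all parties know an integer $s\in[K]$ with $|\Gamma|\leq s$. On such inputs, there is a valid scheme with $O(1)$ communication rounds and cost
\[
(3C+2)h+O\big(Cs\log(CK/s)\big).
\]
This cost has optimal order if $q>C$ and $s=O(m)$.
\end{theorem}

\begin{remark}
The choice $s=K$ is always allowed, and gives the order of \cite{WU1} when $q>C$. The January 2023 version of \cite{WU1} multiplies all the counts $n_k=|\{i:k\in\Gamma_i\}|$ by one secret $c$. This exposes the ratios of the nonzero counts in $\F_q$. For instance, the leader in its Example~3 sees $(4c,0,2c,2c)$. The proof of Theorem~\ref{thm:const} avoids this leak by using $s$-wise independent multipliers.
\end{remark}

\section{Examples for the Building Blocks}
The first example shows the agreement test. The second shows how such tests find the union, and the third shows the summation used for writing.

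\begin{example}\textbf{Agreement on a block:}
Read a block of four bits as two digits in $\{0,1,2,3\}$. A client holding the block $y$ contributes $(1,y,\|y\|^2)$, and a client holding nothing contributes zeros. If three clients hold $(2,1)$, the total is $(3,(6,3),15)$, and $3\cdot15-\|(6,3)\|^2=0$. If they hold $(1,1)$, $(2,1)$ and $(3,1)$, the total is $(3,(6,3),17)$, and the same expression equals $6$. The scheme evaluates this expression privately. It reveals the average $(2,1)$ only in the first case, and it never reveals the count $3$.
\end{example}

\begin{example}\textbf{Finding the union:}
Let $C=4$ and $K=256$, and let the union consist of the strings $01001101$ and $01001110$. A test on one bit returns $0$, and a test on the next four bits returns $1001$. The following blocks, padded with a zero, are $1010$ and $1100$. Their test fails, and a second computation returns their common prefix $1$. The search now splits at the seventh bit, and one more test in each branch completes it. A client holding $01001110$ knows from the position of the split that its submodel is the second of two.
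\end{example}

\begin{example}\textbf{Writing with two databases:}
Each client $i\geq2$ sends a uniform vector $r_i$ to database 1 and $\Delta_i-r_i$ to database 2. Database $j$ adds what it has received, masks the result by $S_j$, and sends it to client 1. Both databases know the uniform pads $S_1,S_2$. Client 1 adds the two messages and $\Delta_1$, and returns $\Delta+S_1+S_2$ to both databases. Together with the $C$ copies of $M_\Gamma$, this uses $C+2(C-1)+4=3C+2$ vectors of length $mL$.
\end{example}

\section{General Achievable Scheme}\label{sec:scheme}
As in \cite{WU1}, the scheme has an FSL-PSU phase and an FSL-write phase. We first develop the tools for them. Every invocation of a subprotocol uses fresh randomness.

\subsection{Private Computation on Sums}
We use ramp secret sharing \cite{BM}. Let $\F$ be a finite field with distinct elements $\alpha_1,\dots,\alpha_N$. To share $x\in\F^{N-J}$, choose $r_0,\dots,r_{J-1}$ uniformly and give database $j$ the value at $\alpha_j$ of
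\[
r_0+r_1\xi+\dots+r_{J-1}\xi^{J-1}+x_1\xi^J+\dots+x_{N-J}\xi^{N-1}.
\]
Vandermonde matrices are invertible. Hence any $J$ shares are uniform whatever $x$ is, and a linear map $\Dec$ recovers $x$ from all $N$ shares. Longer vectors are padded with zeros and shared block by block.

We also use the following theorem of Ben-Or, Goldwasser and Wigderson \cite{BGW}; a full proof is in \cite{AL}. Let $n_0\geq2\tau+1$ parties have pairwise private channels. They can evaluate an arithmetic circuit of size $\sigma$, over a finite field with more than $n_0$ elements, by exchanging $O(n_0^2\sigma)$ field elements in a fixed pattern. There is no error, and the number of rounds is linear in the depth. The distribution of the view of any $\tau$ parties depends only on their inputs and the output. Here and below, gates have fan-in at most two, and size counts gates, inputs and outputs.

\begin{lemma}\label{lem:circuit}
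If the databases hold the input bits of a Boolean circuit of size $\sigma$, they can all learn its output at cost $O(\sigma)$. The distribution of the view of an admissible coalition depends only on the output and the input bits of its databases.
\end{lemma}

\begin{proof}
By \eqref{assume}, we can add clients to the databases to form a committee of $n_0=\max(N,2\tau+1)$ parties. Apply the theorem above over a fixed field of characteristic two. A message between two databases passes through client 1, under a one-time pad known only to those two databases. A message between two clients is split into $N$ additive shares, one passing through each database. These steps multiply the cost by $O(1)$.

An admissible coalition that contains neither end of a message sees only fresh uniform strings. If it contains an end, it can generate what it sees from the message itself. Its view can therefore be generated from the views of its at most $\tau$ committee members in the original protocol.
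\end{proof}

Applying Lemma~\ref{lem:circuit} to the data of each client would lose a constant factor. We avoid this loss by first adding the shares within small groups.

\begin{lemma}\label{lem:sum}
Let $d,w\geq1$, and let client $i$ hold $x_i\in\{0,\dots,2^w-1\}^d$. Suppose that a Boolean circuit of size $\sigma$ computes $F(x)$ from the binary representation of the integer sum $x=\sum_ix_i$. The databases can learn $F(x)$ at cost at most
\[
\rho Cdw+O\big(Cd\log(2w)+Cw+dw+\sigma\big).
\]
The distribution of the view of an admissible coalition depends only on $F(x)$ and the vectors of its clients.
\end{lemma}

\begin{proof}
Choose a prime $p$ with $\max(N,w2^w)<p\leq2\max(N,w2^w)$. Each client shares $x_i$ over $\F_p$. It sends at most $\rho d+N$ field elements of $w+\log w+O(1)$ bits each, and thus at most $\rho dw+O(d\log(2w)+w)$ bits.

Divide the clients into $g=\lceil C/w\rceil$ fixed groups of size at most $w$. Each database adds its shares within each group. A coordinate of a group's sum is an integer less than $p$. Modulo $p$, it is a linear combination of $N$ values, one held by each database. Each database computes its own term of this combination locally. A circuit of size $O(w)$ then recovers the coordinate by adding $N$ terms modulo $p$.

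For each coordinate, add the $g$ group sums in a balanced binary tree. Level $t\geq1$ has at most $g/2^{t-1}$ adders of width $O(w+t)$, so the tree has size $O(gw)$. Appending the circuit for $F$ gives total size $O(gdw+\sigma)=O(Cd+dw+\sigma)$. Evaluate this whole circuit by Lemma~\ref{lem:circuit}.

The shares that a coalition receives from outside clients are independent and uniform. Conditioned on all the sharings, the distribution of its view of the circuit evaluation depends only on $F(x)$ and the shares held by its own databases. This proves privacy.
\end{proof}

\subsection{Private Set Union (FSL-PSU) Phase}
The basic step examines a block of $w^2$ index bits.

\begin{lemma}\label{lem:block}
Let $1\leq w\leq\lceil\sqrt C\rceil$. Let client $i$ hold a set $\cY_i\subseteq\{0,1\}^{w^2}$, where $\cY=\bigcup_i\cY_i$ is nonempty. The databases can learn the longest common prefix of $\cY$, and the clients its length, at cost at most
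\[
\begin{cases}
\rho Cw^2+O(Cw\log(2w)),&|\cY|=1,\\
O(Cw^2),&|\cY|>1.
\end{cases}
\]
The distribution of the view of an admissible coalition depends only on $\cY$ and the sets of its clients.
\end{lemma}

\begin{proof}
Identify a block with a vector in $\{0,\dots,2^w-1\}^w$. Client $i$ forms
\[
(a_i,y_i,z_i)=
\begin{cases}
(0,\mathbf 0,0),&\cY_i=\emptyset,\\
(1,y,\|y\|^2),&\cY_i=\{y\},\\
(1,\mathbf 0,1),&|\cY_i|\geq2.
\end{cases}
\]
Let $(\bar a,\bar y,\bar z)$ be the integer sum of these triples, and let $b$ be the number of clients with $|\cY_i|\geq2$. Then $\bar a\geq1$ and $\bar z=\sum_i\|y_i\|^2+b$, so
\begin{align}\label{variance}
\bar a\bar z-\|\bar y\|^2=\bar ab+\sum_{i<i':\ a_i=a_{i'}=1}\|y_i-y_{i'}\|^2.
\end{align}
This is zero exactly when $|\cY|=1$, and in that case the common block is $\bar y/\bar a$. Let $F$ output $(1,\bar y/\bar a)$ if \eqref{variance} is zero, and $(0,\mathbf 0)$ otherwise.

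Since $z_i<w4^w\leq8^w$, the number $z_i$ has three digits in base $2^w$. A triple is thus a vector of $d=w+4$ digits. From the coordinatewise sums, $F$ is computed by $O(w)$ arithmetic operations on integers of $O(w+\log C)$ bits. Schoolbook arithmetic gives a circuit of size $O(w(w+\log C)^2)=O(Cw)$. By Lemma~\ref{lem:sum}, the cost is at most $\rho Cw^2+O(Cw\log(2w))$. Database 1 sends the first output bit to every client.

If this bit is zero, apply Lemma~\ref{lem:sum} again, now with $2w^2$ digits of one bit each. For every position and every bit value, client $i$ indicates whether some string in $\cY_i$ has that value in that position. The longest common prefix $u$ ends just before the first position at which both sums are nonzero. A circuit of size $O(w^2\log C)$ outputs the string $u10\cdots0$ of length $w^2$. Database 1 sends $|u|$ to every client. These steps cost $O(Cw^2)$.

All outputs and announcements are functions of $\cY$, so privacy follows from Lemma~\ref{lem:sum}.
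\end{proof}

The phase begins by testing whether $\Gamma$ is empty. This uses Lemma~\ref{lem:sum} with $d=w=1$ and an announcement of the result, at cost $O(C)$. If $\Gamma$ is empty, the round ends.

Otherwise, let $n=\lceil\log K\rceil$. Identify index $k$ with the $n$-bit expansion of $k-1$, followed by zeros whenever a block extends past position $n$. For a string $v$, let $\Gamma(v)$ and $\Gamma_i(v)$ consist of the elements of $\Gamma$ and $\Gamma_i$ with prefix $v$. The parties call the following procedure on the empty string.

\medskip
\noindent\textsc{Explore}$(v)$: For $t=1,2,\dots$, do the following.
\begin{enumerate}
\item Put $w_t=\min(t,\lceil\sqrt C\rceil)$. Client $i$ lets $\cY_i$ be the set of blocks in positions $|v|+1,\dots,|v|+w_t^2$ of the elements of $\Gamma_i(v)$.
\item Run the test of Lemma~\ref{lem:block} to obtain the common prefix $u$. Replace $v$ by $vu$.
\item If $|u|<w_t^2$, call \textsc{Explore}$(v0)$ and \textsc{Explore}$(v1)$, and return.
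\item Otherwise, if $|v|\geq n$, the databases record the index given by the first $n$ bits of $v$, and the call returns.
\end{enumerate}

\paragraph{FSL-PSU reliability:} The procedure maintains three properties: $\Gamma(v)$ is nonempty, the databases know $v$, and client $i$ knows $|v|$ and $\Gamma_i(v)$. Step 2 does not change these sets. In step 3, both values of the next bit occur in $\Gamma(v)$, and a client can split its set knowing only the position of that bit. The calls therefore form a full binary tree whose $m$ leaves, from left to right, record the elements of $\Gamma$ in increasing order. There are $2m-1$ calls. Each client knows the shape of this tree and which leaves hold its own indices. It thus knows $m$ and the rank in $\Gamma$ of each element of $\Gamma_i$. The announcements also tell all parties the schedule and the lengths of later messages.

\paragraph{FSL-PSU privacy:} Fix all inputs. There are no errors, so the sequence of tests is determined by $\Gamma$, and the inputs to each test are deterministic. The views in different tests are therefore independent. In each test, $\cY$ is determined by $\Gamma$, and $\cY_i$ by $(\Gamma,\Gamma_i)$. By Lemmas~\ref{lem:sum} and~\ref{lem:block}, the distribution of a coalition's view of the phase depends only on $\Gamma$ and the sets of its clients.

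\paragraph{FSL-PSU communication cost:} For a call that starts at $v$, let $v^*$ be the longest common prefix of the $n$-bit strings in $\Gamma(v)$, and let $\ell=|v^*|-|v|$. The number of edges in the prefix tree of $\Gamma$ is at most
\[
\sum_{t=1}^n\min(2^t,m)\leq2m-2+m(n-\lfloor\log m\rfloor)\leq m\log\frac Km+4m-2.
\]
The paths from $v$ to $v^*$ for different calls are edge-disjoint. They also avoid the $2(m-1)$ edges directly below branching nodes. Hence
\begin{align}\label{paths}
\sum_{\text{calls}}\ell\leq m\log\frac Km+2m=m\lambda.
\end{align}

Consider a call with $T$ tests. The first $T-1$ tests find agreement and stay within the path from $v$ to $v^*$, so $\sum_{t<T}w_t^2\leq\ell$. Their widths include $1,\dots,w_T-1$, which gives $w_T=O((\ell+1)^{1/3})$. The last test costs $O(Cw_T^2)$. Among the earlier tests, those of width less than $\lceil\sqrt C\rceil$ have distinct widths, and there are at most $\ell/\lceil\sqrt C\rceil^2$ others. Therefore
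\[
\sum_{t<T}w_t\log(2w_t)\leq w_T^2\log(2w_T)+O\Big(\frac{\ell\log C}{\sqrt C}\Big).
\]
With $f(x)=x^{2/3}\log x$, Lemma~\ref{lem:block} bounds the cost of the call, excluding its subcalls, by
\[
\rho C\ell+O\Big(Cf(\ell+5)+\frac{C\ell\log C}{\sqrt C}\Big).
\]
The function $f$ is positive, increasing and concave on $[5,\infty)$. Add one dummy call with $\ell=0$. By Jensen's inequality, \eqref{paths} and $\lambda\geq2$,
\[
\sum_{\text{calls}}f(\ell+5)\leq2mf(\lambda/2+5)=O(m\lambda^{2/3}\log\lambda).
\]
Since $m\lambda\leq B+2m$, the cost of the phase is at most
\begin{align}\label{psucost}
\rho CB+O\Big(Cm\Big(\lambda^{2/3}\log\lambda+\frac{\lambda\log C}{\sqrt C}\Big)\Big).
\end{align}
Different branches can run in parallel. A root-to-leaf path has at most $n+1$ tests, and each circuit has depth polynomial in $n+\log C$. The phase thus takes $(\log CK)^{O(1)}$ communication rounds.

\subsection{Private Write (FSL-write) Phase}
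This phase combines summation by secret sharing \cite{Prio} with the idea of a relay client from \cite{WU1}.

\begin{lemma}\label{lem:write}
Let client $i$ hold $x_i\in\F^d$, where $|\F|\geq N$ and $(N-J)\mid d$. All databases can learn $\sum_ix_i$ in three communication rounds, using $(\rho C+N)d$ field elements. The distribution of the view of an admissible coalition depends only on the vectors of its clients and, if it contains a database, on the sum.
\end{lemma}

\begin{proof}
Each client $i\geq2$ shares $x_i$. Database $j$ adds its shares to obtain $A_j$, and sends $A_j+S_j$ to client 1. The pads $S=(S_1,\dots,S_N)$ are independent, uniform and known to all databases. Client 1 sends every database
\[
x_1+\Dec(A_1+S_1,\dots,A_N+S_N)=\sum_ix_i+\Dec(S),
\]
from which the database subtracts $\Dec(S)$. The three steps use $(C-1)\rho d$, $\rho d$ and $Nd$ field elements.

A coalition without databases receives only uniform strings. For any other admissible coalition, choose a set $\cJ$ of $J$ databases that includes its databases. Take two input tuples that have the same sum and agree on its clients, and let $\delta_i$ be their differences. Each vector $\delta$ has a unique sharing $\phi(\delta)$ whose shares at $\cJ$ are zero, and $\phi$ is linear. Adding $\phi(\delta_i)$ to the sharing of each client $i\geq2$ gives a probability-preserving bijection between executions on the two inputs.

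This bijection preserves the coalition's randomness, all shares at $\cJ$, and the final message. If client 1 is in the coalition, then $\delta_1=0$ and $\sum_{i\geq2}\phi(\delta_i)=0$, so every $A_j$ is preserved as well. The coalition's view is therefore unchanged.
\end{proof}

Database 1 sends $M_\Gamma$, in increasing order of index, to every client. From the ranks found in the FSL-PSU phase, client $i$ extracts $M_{\Gamma_i}$, trains, and forms $\Delta_i$. The parties then apply Lemma~\ref{lem:write} to the $\Delta_i$.

\paragraph{FSL-write reliability and privacy:} Every database obtains $\Delta$. The vector $\Delta_i$ is determined by the input of client $i$ and $(\Gamma,M_\Gamma)$. For fixed inputs, the two phases use independent randomness. Lemma~\ref{lem:write} and FSL-PSU privacy therefore give the privacy constraint for the whole round.

\paragraph{FSL-write communication cost:} The phase sends $((\rho+1)C+N)mL$ symbols in $O(C)$ messages. Rounding each message to whole bits adds $O(C)$. Together with \eqref{psucost}, this proves \eqref{upper}.

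\subsection{A Constant-Round Scheme}\label{sec:const}
We now prove Theorem~\ref{thm:const}. We combine a random multiplier, as used for private OR in \cite{FKN} and for PSU in \cite{WU1}, with linear compression of sparse vectors, as in \cite{Chen}.

Choose a prime $p$ with $C<p\leq2C$. By \cite[Theorem~1.1]{KLP}, there is an absolute constant $c_0$ such that, for all $a\geq2$ and $1\leq s\leq K$, some nonempty subset of $[a]^K$ of size at most $(c_0aK/s)^{c_0s}$ is uniform on every $s$ coordinates. Take such a subset $\mathcal O$ over the alphabet $\F_p\setminus\{0\}$. Then $\log|\mathcal O|=O(s\log(CK/s))$.

There are $\nu\leq(epK/s)^s$ vectors in $\F_p^K$ with at most $s$ nonzero entries. Let $r$ be the least integer with $p^r\geq\nu^2$. A uniform $r\times K$ matrix maps some two of them to the same point with probability at most $\binom\nu2p^{-r}<1$. Fix a matrix $G$ that is injective on them. We have $r\log p=O(s\log(CK/s))$.

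Each database privately chooses a uniform residue modulo $|\mathcal O|$ and sends it to all clients. The sum of the two residues selects $c\in\mathcal O$. Client $i$ forms the vector $x_i$ with entry $c_k$ for $k\in\Gamma_i$ and zero elsewhere. The parties apply Lemma~\ref{lem:write} to the vectors $Gx_i$. From the sum, the databases recover $(c_kn_k)_{k\in[K]}$, where $n_k=|\{i:k\in\Gamma_i\}|$. Its support is $\Gamma$, since $p>C$. Database 1 announces $\Gamma$ using $O(s\log(2K/s))$ bits per client, and the FSL-write phase follows. This gives the stated cost in $O(1)$ communication rounds.

Given the residue of one database, $c$ is uniform on $\mathcal O$. Hence $(c_kn_k)_{k\in\Gamma}$ is uniform on $(\F_p\setminus\{0\})^\Gamma$, whatever the counts are. By Lemma~\ref{lem:write}, the distribution of that database's view of the first phase depends only on $\Gamma$. In this phase, a client receives only the residues, uniform strings and $\Gamma$. The scheme is thus valid.

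If $q>C$ and $m\leq s=O(m)$, then $s\log(CK/s)=O(m\log q+m\log(K/m))=O(B+h)$. The order is then optimal by \eqref{lower1}. This proves Theorem~\ref{thm:const}.

\paragraph{Client drop-outs and late-arrivals:} In this scheme, each client other than client 1 uploads once per phase. Suppose that some of these clients drop out or are late, independently of the inputs and the randomness. In each phase, the databases exchange their arrival lists through client 1, at cost $O(C)$. They add only the shares of clients on both lists, and a client omitted in the first phase is also omitted in the second. An omitted client shows each database at most one uniform share of its vector. The proof above then applies, with $\Gamma$ and $\Delta$ taken over the clients counted in the respective phases.

\section{Converse Proof}\label{sec:converse}
Fix a scheme that is valid on inputs with $|\Gamma|=m$. It suffices to bound its expected cost under some distribution on these inputs. We take $M$ uniform and use constant training rules, so that $\Delta_i$ is part of the input of client $i$. In each distribution below, $M$ and the inputs of the clients are mutually independent.

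Following information quantities through a protocol is a standard method for such bounds; see \cite{DPP}. The fact that a party's links determine its input, and the averaging over coalitions, are also used in \cite{SunInt}. The expressions \eqref{potQ} and \eqref{potP} are designed for the present problem.

\subsection{Separating the Cost of Reading}
Let $U_i$ be the input and randomness of client $i$, and let $O_i$ be all other inputs and randomness. At a given time, let $\Pi_i$ be the messages so far on the links of client $i$, and let $V_j$ be the view of database $j$. For $\cJ\subseteq[N]$, put $V_\cJ=(V_j)_{j\in\cJ}$. In a formula about a message $X$, these variables refer to the time just before $X$ is sent.

An upload by client $i$ is a function of $(U_i,\Pi_i)$. A download to client $i$, and every database view, is a function of $(O_i,\Pi_i)$. The event $\Pi_i=\pi$ is therefore the intersection of a condition on $U_i$ and a condition on $O_i$. Since $U_i$ and $O_i$ are independent, at all times
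\begin{align}\label{rect}
I(U_i;O_i\mid\Pi_i)=0.
\end{align}
We use two consequences. First, a function of $U_i$ that is also a function of $(O_i,\Pi_i)$ is a function of $\Pi_i$. Second, since $V_{[N]}$ contains $\Pi_i$, every upload $X$ by client $i$ satisfies
\begin{align}\label{upload}
H(X\mid\Pi_i)=H(X\mid\Pi_i,V_\cJ)=H(X\mid V_{[N]})\leq H(X\mid V_\cJ),\qquad\cJ\subseteq[N].
\end{align}

Define the \emph{charge} of a message $X$ between client $i$ and database $j$ by
\[
e(X)=
\begin{cases}
H(X\mid V_j),&X\text{ is an upload},\\
H(X\mid M,\Pi_i),&X\text{ is a download}.
\end{cases}
\]
Let $E_{ij}$ be the total charge on this link.

\begin{lemma}\label{lem:read}
If $|\Gamma_i|=m$ with probability one, the expected number of bits on the links of client $i$ is at least $h+\sum_jE_{ij}$.
\end{lemma}

\begin{proof}
By the prefix condition, the expected length of a message is at least its entropy given the receiver's view. For an upload, this entropy is $e(X)$, and $I(M;X\mid\Pi_i)=0$ by \eqref{rect}. For a download, \eqref{rect} gives
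\[
H(X\mid U_i,\Pi_i)=H(X\mid\Pi_i)=e(X)+I(M;X\mid\Pi_i).
\]
By the chain rule, the expected number of bits is at least $\sum_jE_{ij}+I(M;\Pi_i)$, with $\Pi_i$ taken at the end. By \eqref{rect} and reliability,
\[
I(M;\Pi_i)=I(M;\Pi_i,U_i)\geq I(M;\Gamma_i,M_{\Gamma_i})=h.\qedhere
\]
\end{proof}

\subsection{The Joint Cost of the Union and the Update}
We prove \eqref{lower1}. Let $Z=(\Gamma,\Delta)$ consist of a uniform $m$-subset of $[K]$ and an independent uniform vector in $\F_q^{mL}$. Then $H(Z)=B+h$. In \emph{experiment $i$}, client $i$ has input $Z$ and all other clients have empty sets.

Fix a set $\cJ$ of $J$ databases and write $V=V_\cJ$. By privacy, the joint distribution of $Z$ and the final $V$ is the same in all $C$ experiments. Hence
\[
\beta_i=\sum_{X\text{ sent by client }i\text{ to }\cJ}I(Z;X\mid V)
\]
does not depend on the experiment in which it is evaluated. The view $V$ is initially independent of $Z$ and finally determines it. Messages sent by $\cJ$ are functions of $V$. The chain rule thus gives
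\begin{align}\label{budget}
\sum_i\beta_i=H(Z).
\end{align}

Now work in experiment $i$, and consider
\begin{align}\label{potQ}
Q=I(Z;\Pi_i)+H(\Pi_i\mid V,Z).
\end{align}
Initially $Q=0$. At the end, $Z$ is a function both of $U_i$ and of a database view. It is therefore a function of $\Pi_i$, and $Q\geq H(Z)$. We bound the change in $Q$ caused by each message $X$.
\begin{enumerate}
\item \emph{A message on another client's link.} The variable $\Pi_i$ is unchanged and $V$ can only grow, so $Q$ does not increase.
\item \emph{A download to client $i$.} The first term of $Q$ is unchanged by \eqref{rect}. If the sender is in $\cJ$, so is the second. Otherwise, the second term grows by $H(X\mid\Pi_i,V,Z)\leq e(X)$, since $V$ contains $M$.
\item \emph{An upload by client $i$ to a database $j\notin\cJ$.} By \eqref{rect}, $H(X\mid\Pi_i,V,Z)=H(X\mid\Pi_i,Z)$. The change is
\[
I(Z;X\mid\Pi_i)+H(X\mid\Pi_i,Z)=H(X\mid\Pi_i)\leq e(X),
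\]
where the inequality is \eqref{upload} for the set $\{j\}$.
\item \emph{An upload by client $i$ to a database in $\cJ$.} Both $\Pi_i$ and $V$ gain $X$. By the identity in case 3 and \eqref{upload}, the change is
\[
I(Z;X\mid\Pi_i)-I(X;\Pi_i\mid V,Z)=H(X\mid\Pi_i)-H(X\mid V,Z)\leq I(Z;X\mid V).
\]
\end{enumerate}
It follows that $H(Z)\leq\beta_i+\sum_{j\notin\cJ}E_{ij}$, where $E_{ij}$ is evaluated in experiment $i$. Summing over $i$ and using \eqref{budget},
\[
\sum_i\sum_{j\notin\cJ}E_{ij}\geq(C-1)(B+h).
\]
The charges do not depend on $\cJ$, and each database lies outside a fraction $1/\rho$ of the sets $\cJ$. Averaging over $\cJ$ gives $\sum_{i,j}E_{ij}\geq\rho(C-1)(B+h)$.

Every message belongs to the view of a database. By privacy, its expected length is the same in all experiments. We may therefore apply Lemma~\ref{lem:read} to client $i$ in experiment $i$, and add the resulting bounds. This proves \eqref{lower1}.

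\begin{remark}
If the sets $\Gamma_i$ are required to be nonempty, add one fixed index with zero increment to all of them in the experiments above. The same proof gives \eqref{lower1} with $(K-1,m-1)$ in place of $(K,m)$.
\end{remark}

\subsection{The Exact Cost of Long Submodels}
We prove \eqref{lower2}. Let all the sets $\Gamma_i$ equal one fixed $m$-set, and let the $\Delta_i$ be independent and uniform. Fix $\cJ$ of size $J$, write $V=V_\cJ$, and define
\begin{align}\label{potP}
P=\sum_iH(\Pi_i\mid V)+\Psi,\qquad\Psi=H(V)+\sum_{j\notin\cJ}H(V_j)-H(V_{[N]}).
\end{align}
Consider a message $X$ between client $i$ and database $j$.
\begin{enumerate}
\item \emph{A download.} The message is a function of $V_j$, so $\Psi$ is unchanged. The first sum in $P$ is unchanged if $j\in\cJ$. Otherwise, it grows by $H(X\mid\Pi_i,V)\leq e(X)$.
\item \emph{An upload with $j\notin\cJ$.} By \eqref{upload}, the change in $P$ is
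\[
H(X\mid\Pi_i,V)+H(X\mid V_j)-H(X\mid V_{[N]})=e(X).
\]
\item \emph{An upload with $j\in\cJ$.} By \eqref{upload}, $\Psi$ grows by $H(X\mid V)-H(X\mid V_{[N]})=I(X;\Pi_i\mid V)$. The term $H(\Pi_i\mid V)$ decreases by the same amount, and the terms of the other clients do not increase. Thus $P$ does not increase.
\end{enumerate}
The total increase in $P$ is therefore at most $\sum_i\sum_{j\notin\cJ}E_{ij}$.

We next bound this increase from below. At the end, $\Delta_i=\Delta-\sum_{i'\neq i}\Delta_{i'}$ is a function both of $U_i$ and of $(O_i,\Pi_i)$, and hence of $\Pi_i$. Since $C\geq2$, the vector $\Delta_i$ is independent of $(M,\Delta)$. By privacy, it is then independent of $V$. Each term $H(\Pi_i\mid V)$ thus grows from zero to at least $H(\Delta_i\mid V)=h$.

The quantity $\Psi$ is the relative entropy between the joint distribution of the $N-J+1$ variables $V$ and $V_j$, $j\notin\cJ$, and the product of their marginals. It cannot increase when each variable is replaced by a function of itself. The final value of each variable determines its initial value together with $\Delta$. Moreover, $\Delta$ is independent of the initial database views taken jointly. Hence $\Psi$ grows by at least $(N-J+1)h-h=(N-J)h$. Combining these bounds,
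\[
\sum_i\sum_{j\notin\cJ}E_{ij}\geq(C+N-J)h.
\]
Averaging over $\cJ$ gives $\sum_{i,j}E_{ij}\geq(\rho C+N)h$. Applying Lemma~\ref{lem:read} to every client adds $Ch$. This proves \eqref{lower2} and completes the proof of Theorem~\ref{thm:main}.

\section{Conclusion and Discussion}
In the model of Section~\ref{sec:model}, we determined the order of the optimal cost of private FSL for every nonempty union size. We also found its leading constants in the regimes of Corollary~\ref{cor:main}(b) and (c). With two databases, many clients and $q>C$, each client pays asymptotically twice the description length of the union and three times that of the aggregate update. No finite amount of interaction lowers these factors.

Several questions remain open. 1) We do not know whether the constants in Theorem~\ref{thm:main} can be reached with zero error in a constant number of communication rounds. 2) The constant for the union is undetermined when $C$ is bounded, or when $K/m$, $L$ and $q$ are all bounded. 3) We have not optimized the error term in \eqref{upper}, which may matter at practical sizes, or the computation in Theorem~\ref{thm:const}. 4) We treated client drop-outs only for the constant-round scheme, with the relay client staying connected. The optimal cost under the database drop-outs, coded storage and active adversaries considered in \cite{WU1,WU2} is not addressed here.

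\end{document}
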